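# The Degree of Stochastic Dominance That Linear and Quadratic Tests Certify

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Post (2017) test Stochastic Dominance (SD) optimality of degree $K$ with inequalities in the derivatives of utility. Their system is exact up to degree four and only necessary beyond. We ask which degree of optimality is guaranteed by passing it, for any number of outcomes and prospects. The answer depends on the ratio $\kappa$ of the largest to the smallest gap between outcomes. If $\kappa$ is unrestricted, the system of any degree $K\ge4$ guarantees degree four and no more. If $\kappa$ is fixed, its linear and quadratic constraints guarantee degree $K-o(K)$. For fixed rational $\kappa$ and all large $K$, its linear constraints alone guarantee exactly degree $2+\lfloor (K-2)\log_2\frac{\kappa+2}{\kappa+1}\rfloor$. For evenly spaced outcomes this formula also holds for $2\le K\le8$, so a linear program of degree eight certifies fifth-degree optimality. Iterated partial sums, which use no derivatives, are exponentially weaker: for large $N$, exactly $2^{N-1}+1$ summations are needed to detect every instance of $N$th-degree dominance on evenly spaced outcomes.

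**Keywords:** Stochastic Dominance, Higher-order Risk Preferences, Linear Programming, Convex Quadratic Programming, Shape-preserving Interpolation.

## 1 Introduction

A prospect is SD optimal of degree $N$ if it is a best choice for some utility function whose first $N$ derivatives alternate in sign ([Fish74], [BBRS85]). SD efficiency is the corresponding concept for portfolios ([Post03]). Testing either concept requires a description of the values that such functions can take at finitely many outcomes.

[FP17], revising [PK13], give every outcome a vector of derivative variables and link adjacent vectors by convex inequalities. Their optimality test is exact up to degree four. At higher degrees, failing the test proves non-optimality, but the meaning of passing it is left open.

This study asks what passing proves. The test of degree $K$ admits vectors that come from no utility function of degree $K$. These vectors might nevertheless all come from utility functions of some lower degree $N$. We call the largest such $N$ the *certified degree*. It places the test between two exact criteria:

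$$\text{optimal of degree }K\ \Rightarrow\ \text{passes the test of degree }K\ \Rightarrow\ \text{optimal of degree }N.$$

The certified degree is governed by the spacing of the outcomes. If the spacing is unrestricted, it never exceeds four, however many derivatives are added (Theorem 1). If the ratio of the largest to the smallest gap is bounded, the quadratic test loses only a vanishing fraction of its degree (Theorem 3). The linear test then retains a fixed fraction, which is $\log_2(3/2)\approx0.585$ for even spacing. For rational gap ratios and large $K$, we find its certified degree exactly (Theorem 2).

We also measure what the derivative variables contribute. On evenly spaced outcomes, the classical alternative is to iterate partial sums of probabilities. For large $N$, this method needs order $2^{N-1}+1$ to capture degree $N$ (Theorem 4), whereas the linear test needs a degree of about $1.71N$.

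The closest earlier work compares discrete and continuous criteria of the same degree. [FL95] show that the partial-sum relations agree with the usual ones at degrees one and two and differ afterwards, and [DLU99] treat arbitrary grids. [KS03] characterize interpolation by multiply monotone functions through non-negative splines, a duality that we also use. [CMP15] turn this characterization into a semidefinite program and show that interpolability is a non-local property already at degree three. [BHM25] study the endpoint values of repeated integrals of increasing functions, which is the problem on a single interval.

Our results concern implications between different degrees. They hold uniformly in the number of outcomes and need no margin in the expected utility comparisons. By contrast, the known bounds for linear positivity certificates of Pólya type deteriorate as the inequality becomes tight ([PR01]). To our knowledge, the certified degrees and the partial-sum threshold have not been determined before.

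Proofs are collected in Appendix A. Appendix B contains the calculations for low degrees.

## 2 Preliminaries

The prospects are probability vectors on outcomes $z_1<\dots<z_T$, $T\ge2$. The *mesh ratio* is the largest gap $z_{t+1}-z_t$ divided by the smallest. Throughout, $N\ge2$ is the degree of an exact criterion, $K\ge2$ is the degree of a test, and

$$m:=N-1,\qquad n:=K-1.$$

The utility functions of degree $N$ are

$$\mathcal U_N:=\{u\in\mathcal C^N[z_1,z_T]:(-1)^{k+1}u^{(k)}\ge0,\ k=0,\dots,N\}.\tag{1}$$

To remove the signs, we write $F(y):=-u(-y)$, so that $F,F',\dots,F^{(N)}\ge0$. The reflected outcomes $y_t:=-z_{T+1-t}$ are called *nodes*, and a function is identified with its vector of values at the nodes. Let $\mathcal V_N$ be the closure of the set of vectors obtained from $\mathcal U_N$. Taking the closure admits the piecewise polynomial utilities used in [FP17].

**Lemma 1 (Permissible levels).** The set $\mathcal V_N$ is the convex cone generated by $(y-y_1)^k$, $0\le k<m$, and $(y-s)_+^m$, $y_1\le s\le y_{T-1}$. It contains $(y-s)_+^k$ for every real $s$ and integer $k\ge m$. If $f\in\mathcal V_N$ vanishes at $y_t$, $t\ge2$, then $f$ is a non-negative combination of functions $(y-s)^m_+$ with $s\ge y_t$. In that case, $f(y)/(y-y_t)^m$ is non-decreasing over the nodes $y>y_t$.

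**Definition 1 (SD optimality).** A prospect is optimal of degree $N$ if it maximizes expected utility among the given prospects for some non-constant vector in $\mathcal V_N$.

We next state the system of [FP17] for degree $K$. For adjacent outcomes $a<b$, the variables $\alpha_k$ and $\beta_k$, $k=0,\dots,n$, stand for $u^{(k)}(a)$ and $u^{(k)}(b)$. Put

$$\rho_k:=\frac{(n-k)!}{(a-b)^{K-k}}\Big(\alpha_k-\sum_{q=k}^n\frac{\beta_q(a-b)^{q-k}}{(q-k)!}\Big),\qquad w_i:=\frac{(-1)^{n-i}(b-a)}{n!}\sum_{k=0}^i(-1)^k\binom ik\rho_k.\tag{2}$$

The *weights* $w_i$ are their forward differences $\sigma_i$, up to sign and scale. The variables must have the signs in (1) at every outcome. On every interval, the constraints are

$$w_i\ge0,\qquad 0\le i\le n;\tag{3}$$

$$w_i^2\le w_{i-1}w_{i+1},\qquad 0<i<n;\tag{4}$$

$$\sum_{q=0}^{2j}\binom{2j}q(-\varphi)^qw_{i+q}\ge0,\qquad i\ge0,\ j\ge1,\ i+2j\le n,\ \forall\varphi\ge0.\tag{5}$$

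These are their inequalities (12), (16) and (13). Given (3), condition (4) is the case $j=1$ of (5).

The *linear system* imposes the signs and (3), the *quadratic system* adds (4), and the *full system* adds (5). A prospect *passes* a system if it maximizes expected utility for some solution with non-constant utility levels.

**Definition 2 (Certified degree).** For $1\le\kappa\le\infty$, let $N_{\rm lin}(K,\kappa)$ be the largest $N$ with the following property: on every finite set of outcomes with mesh ratio at most $\kappa$, every prospect that passes the linear system of degree $K$ is optimal of degree $N$. Define $N_{\rm quad}$ and $N_{\rm full}$ in the same way.

**Lemma 2 (Two prospects suffice).** If a non-negative vector $f$ is not in $\mathcal V_N$, there are prospects $p$ and $q$ such that $f$ strictly prefers $p$, while every non-constant member of $\mathcal V_N$ strictly prefers $q$.

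A system therefore certifies degree $N$ if and only if the level vectors of all its solutions lie in $\mathcal V_N$.

## 3 Local analysis

The weights $w_i$ are coefficients in a Bernstein-type basis, and this allows us to treat the intervals separately. Place the origin at a node $y_t$, $t\ge2$, and let $h:=y_t-y_{t-1}$. The *block* with weights $w$ is

$$f(y):=\sum_{i=0}^n\binom ni w_i\,y^i(y+h)^{n-i}\quad(y\ge0),\qquad f(y):=0\quad(y\le-h).\tag{6}$$

**Lemma 3 (Block decomposition).** The level vectors of each system are exactly the sums of a polynomial of degree at most $n$ with non-negative coefficients in $y-y_1$, and one block per interval with weights that obey the system.

It follows that a system certifies degree $N$ if and only if all its blocks lie in $\mathcal V_N$. For the linear system, it suffices to consider the *elementary blocks* $y^a(y+h)^{n-a}$ with $1\le a<m$. Indeed, $a=0$ gives $(y+h)_+^n$, and $a\ge m$ gives a non-negative combination of powers $y_+^k$, $k\ge m$.

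The weights $w_i=v^i(1-v)^{n-i}$, $0\le v\le1$, obey (3)–(5) and give the blocks $(y-s)_+^n$, $-h\le s\le0$. This recovers the necessity result of [FP17]. By Lemma 1, $y_+^n\notin\mathcal V_{K+1}$ on the nodes $-1,0,1,2$. Hence

$$2\le N_{\rm lin}\le N_{\rm quad}\le N_{\rm full}\le K.$$

A first guarantee uses only the interval next to each block.

**Proposition 1 (Explicit guarantee).** Suppose that no gap between outcomes exceeds $\Gamma$ times the gap immediately below it. Then the linear system of degree $K$ certifies degree $N$ on these outcomes whenever $K\ge(2\Gamma+3)(N+2)$.

## 4 Global analysis

Sharp results require all nodes at once. By separation, $f\in\mathcal V_N$ if and only if $\ell(f)\ge0$ for every linear functional $\ell(F)=\sum_x\ell_xF(x)$ that is non-negative on $\mathcal V_N$. Our main tool bounds the coefficients of such functionals independently of the number of nodes.

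For a polynomial $D$, let $D^+$ be obtained by replacing its coefficients with their absolute values. Call $\xi>0$ a *cut point* if there is no node in $(\xi,\xi+\frac12)$.

**Proposition 2 (Positive functionals).** Fix $0<\theta<1$ and $R\ge1$. There are constants $C,c>0$, depending only on $\theta$ and $R$, with the following property. Let $\ell$ be supported on finitely many nodes that are at least one unit apart, and suppose that $\ell((x-s)_+^m)\ge0$ for all $s\ge0$. For an integer $k\ge N/\theta$, put $\Lambda_k:=\ell(x_+^k)$.

(a) For every cut point $\xi\le R$ and every polynomial $D$ of degree at most $k$,

$$\Big|\sum_{x>\xi}\ell_xD(x)\Big|\le Ck\,\frac{D^+(\xi)}{\xi^k}\,\Lambda_k.$$

(b) For every node $x\in[1,R]$,

$$-Ce^{-ck}\Lambda_k\le\ell_xx^k\le(1+Ce^{-ck})\Lambda_k.$$

If $\Lambda_k>0$, the numbers $\ell_xx^k/\Lambda_k$, $x>0$, sum to one but may have either sign. Part (b) says that those in $[1,R]$ lie between zero and one, up to an exponentially small error.

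## 5 Certified degrees of SD optimality

**Theorem 1 (Unrestricted spacing).** For every $K\ge4$,

$$N_{\rm lin}(K,\infty)=2,\qquad N_{\rm quad}(K,\infty)=N_{\rm full}(K,\infty)=4.$$

Thus, for any $K$, a prospect can pass the full system although a single alternative is strictly preferred to it by every non-constant utility function of degree five. Bounded mesh ratios give a very different picture.

**Theorem 2 (Linear system).** Let $1\le\kappa<\infty$ and $\gamma:=\log_2\frac{\kappa+2}{\kappa+1}$. For every $K\ge2$,

$$N_{\rm lin}(K,\kappa)\le2+\lfloor\gamma(K-2)\rfloor.\tag{7}$$

There are constants $c_0>0$ and $K_0$, depending only on $\kappa$, such that

$$N_{\rm lin}(K,\kappa)\ge2+\lfloor\gamma(K-2)-e^{-c_0K}\rfloor,\qquad K\ge K_0.\tag{8}$$

If $\kappa$ is rational, (7) is an equality for all sufficiently large $K$.

The upper bound comes from an example with four outcomes. The lower bound shows that, for large $K$, no number of outcomes produces an appreciably stronger obstruction.

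**Theorem 3 (Quadratic system).** For every fixed $\kappa<\infty$, we have $N_{\rm quad}(K,\kappa)/K\to1$ as $K\to\infty$.

Consequently, the semi-infinite constraints (5) with $j\ge2$ add nothing to the certified degree under unrestricted spacing, and at most $o(K)$ under a fixed mesh ratio.

The obstruction in Theorem 1 can be removed by adding outcomes of probability zero.

**Corollary 1 (Artificial outcomes).** To any $T$ outcomes with mesh ratio $\kappa$, one can add at most $(T-1)\log_2\kappa$ interior points so that, for every $N$, the linear system of degree $7(N+2)$ on the enlarged set certifies degree $N$.

Finally, we drop the derivative variables. For prospects $p,q$ on the outcomes $1,\dots,T$, let $S^0:=p-q$, extended by zero to all integers, and let $S^K(j):=\sum_{i\le j}S^{K-1}(i)$. Say that $q$ *weakly dominates* $p$ at degree $N$ if $\mathbb E_qu\ge\mathbb E_pu$ for all $u\in\mathcal U_N$.

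**Theorem 4 (Partial sums).** Let $K^*(N)$ be the least $K$ such that, for all $T$, $p$ and $q$, weak dominance at degree $N$ implies $S^K(j)\ge0$ for all $j$. Then $K^*(N)\ge2^{N-1}+1$ for every $N\ge4$, with equality for all sufficiently large $N$.

## 6 Certified degrees of SD efficiency

Let a portfolio $x^*$ of base assets $x_1,\dots,x_M$ be evaluated in scenarios with probabilities $\pi_r$. Following [Post03] and [FP17], it is efficient of degree $N+1$ if

$$\sum_r\pi_r\,u'(x_r^*)(x_r^*-x_{j,r})\ge0,\qquad j=1,\dots,M,\tag{9}$$

for a non-zero vector of marginal utilities in $\mathcal V_N$. The nodes are now the reflected distinct outcomes of $x^*$. The efficiency test of degree $K+1$ applies the system of degree $K$ to $-u'$.

**Corollary 2 (SD efficiency).** Consider portfolios whose outcomes have mesh ratio at most $\kappa$. The highest degree of efficiency guaranteed by the linear efficiency test of degree $K+1$ is $N_{\rm lin}(K,\kappa)+1$. The same holds for the quadratic and full tests, with $N_{\rm quad}$ and $N_{\rm full}$.

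Under unrestricted spacing, none of these tests guarantees efficiency beyond degree five.

## 7 Illustration ($\kappa=1$)

Let the nodes be consecutive integers. The linear system of degree three admits the block $y(y+1)$, with values $0,0,2,6$ at $y=-1,0,1,2$. Membership of $\mathcal V_3$ would require the last value to be at least four times the previous one. This system therefore does not certify degree three.

At degree four, the critical block is $y(y+1)^2$. At every integer $y\ge0$,

$$y(y+1)^2=4y_+^2+(y-1)_+^2+(y-1)_+^3.$$

The right side belongs to $\mathcal V_3$, so the linear system of degree four does certify degree three. Similar identities give the following result.

**Proposition 3 (Low degrees).** For $\kappa=1$, (7) is an equality for $2\le K\le8$ and is strict for $K=14$.

**Table I: Certified degree of the linear system for evenly spaced outcomes**

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
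|---|---|---|---|---|---|---|---|
| $N_{\rm lin}(K,1)$ | 2 | 2 | 3 | 3 | 4 | 4 | 5 |

A linear program with eight variables per outcome thus certifies fifth-degree optimality, the first degree at which the system of [FP17] is not exact.

The exception at $K=14$ arises because $(3/2)^{12}$ exceeds $2^7$ by only about 1.4%. It shows that the equality in Theorem 2 cannot be asserted for all $K$. It also explains why our proof needs a lower bound for linear forms in logarithms.

## 8 Discussion

[FP17] introduce derivative variables to obtain exact tests of low degree and to accommodate further restrictions on preferences. Theorems 2 and 4 reveal another benefit. On evenly spaced outcomes, these variables reduce the order that a linear method needs to capture degree $N$ from exponential to linear in $N$.

The certified degree concerns exact implications and does not measure the size of an error. Theorem 1 is therefore compatible with the small numerical effects of higher-order restrictions that [FP17] report for large return samples. Our positive results apply most directly to choice experiments and other settings with regularly spaced outcomes. Corollary 1 covers irregular data at the cost of a larger program.

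Three matters remain open. We have not computed the thresholds beyond which equality holds in Theorems 2 and 4; Propositions 1 and 3 are our explicit guarantees. We do not know whether $K^*(N)=2^{N-1}+1$ for every $N\ge4$. We also do not know the order of the loss $K-N_{\rm quad}(K,\kappa)$.

## Appendix A: Formal proofs

The letters $C,c$ denote positive constants that may change from line to line. We use Hoeffding's inequality ([Hoef63]): a binomial variable with $k$ trials exceeds its mean by $\delta k$ or more with probability at most $e^{-2\delta^2k}$, and the same bound holds for the lower tail.

**Proof of Lemma 1.** Taylor's formula at $y_1$, with integral remainder, places every permissible vector in the closed cone spanned by the stated generators. Knots $s>y_{T-1}$ only give multiples of the generator with $s=y_{T-1}$. The generators form a compact set of non-zero, non-negative vectors, so their cone is closed.

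Conversely, the powers of $y-y_1$ are permissible. For $k\ge m$, averaging $(y-s)_+^k$ over $s$ with a smooth density gives permissible functions that converge to it.

If $f(y_t)=0$, no generator that is positive at $y_t$ can occur in $f$. For $s\ge y_t$, the ratio $(y-s)_+/(y-y_t)$ is non-decreasing in $y>y_t$. □

**Proof of Lemma 2.** Let $\mathcal V^0:=\{v\in\mathcal V_N:v(y_1)=0\}$. This cone is closed and pointed, and $\mathcal V_N=\mathcal V^0+\mathbb R_+\mathbf 1$. Hence $f-f(y_1)\mathbf 1\notin\mathcal V^0$, and some functional $\ell'$ is negative at this vector and positive on $\mathcal V^0\setminus\{0\}$.

The coefficients of $\ell(v):=\ell'(v-v(y_1)\mathbf 1)$ sum to zero. After scaling, they equal $p-q$ for two probability vectors with full support. Since utility is $-v$, these prospects have the stated properties. □

**Proof of Lemma 3.** Let $P_t$ be the polynomial of degree at most $n$ whose derivatives at $y_t$ are the reflected variables $(-1)^{k+1}\alpha_k$. Place the origin at $y_t$ and let $Q:=P_t-P_{t-1}$. Then (2) reads

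$$\rho_k=(-1)^n(n-k)!\,h^{k-K}Q^{(k)}(0).$$

Expand $Q=\sum_i\binom niw_i'y^i(y+h)^{n-i}$. Comparing the coefficients of $y^k$ gives

$$Q^{(k)}(0)=\frac{n!}{(n-k)!}\,h^{n-k}\sum_{i=0}^k\binom kiw_i'.\tag{10}$$

Thus $\rho_k=(-1)^n(n!/h)\sum_i\binom kiw_i'$, and binomial inversion gives $w'=w$. The decomposition follows from $P_t=P_1+\sum_{r=2}^t(P_r-P_{r-1})$, evaluated at $y_t$.

Conversely, this formula defines a solution from any admissible $P_1$ and weights. The sign constraints hold because each summand has non-negative derivatives at $y_t$. □

**Proof of Proposition 1.** Consider an elementary block $y^a(y+h)^b$ with $1\le a<m$ and $b=n-a\ge K-N+1$. If there is no positive node, the block is zero. Otherwise, scale the first positive node to $1$, so that $h\le\Gamma$.

Put $\phi(y):=y(y+h)^b$ and $e:=b-N\ge0$. We have $\phi^{(N)}(s)/m!=(s+h)^eA(s)$, where $A$ is affine and is non-negative for $s\ge0$. By Taylor's formula at $-h$,

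$$\phi(y)=\int_{-h}^y(y-s)^mA(s)(s+h)^e\,ds.$$

For $y\ge1$, evaluate the part over $[-h,1]$ by the Gauss rule for the weight $(s+h)^e$ with $q:=\lceil(N+1)/2\rceil$ points. The rule has positive weights and is exact here, since $2q-1\ge m+1$.

We claim that its points lie in $[0,1]$. In the variable $v=(1-s)/(1+h)$, the weight is proportional to $(1-v)^e$ on $[0,1]$. By the recurrence for Jacobi polynomials (see [DS97]), the points are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $\zeta_{2k}+\zeta_{2k+1}$, $0\le k<q$, and its off-diagonal entries are $(\zeta_{2k-1}\zeta_{2k})^{1/2}$, $1\le k<q$. Here $\zeta_0=0$ and

$$\zeta_{2k-1}=\frac{k(k+e)}{(2k+e-1)(2k+e)},\qquad\zeta_{2k}=\frac{k(k+e)}{(2k+e)(2k+e+1)}.$$

Each $\zeta_j$ that occurs is at most $q/(2q+e)$. Gershgorin's theorem gives

$$v\le\frac{4q}{2q+e}\le\frac{2(N+2)}{b+1}\le\frac1{1+\Gamma},$$

which proves the claim.

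The function $\phi$, set to zero for $y\le0$, therefore agrees at all nodes with a mixture of $(y-s)_+^m$, $s\ge0$. Such mixtures are preserved under multiplication by $y$, because

$$y(y-s)_+^m=(y-s)_+^{m+1}+s(y-s)_+^m.\tag{11}$$

Multiplying by $y^{a-1}$ completes the proof. □

**Proof of Proposition 2.** Fix $\omega$ and $p>1$ with $\arcsin\theta<\omega<\pi/(2p)$. Let $\Sigma$ be the sector $\{z\ne0:|\arg z|<\omega\}$.

*Step 1: analytic multipliers.* We show that every bounded analytic function $W$ on $\Sigma$ satisfies

$$\Big|\sum_{x>0}\ell_xx^kW(x)\Big|\le\frac{k+1}{1-\theta}\,\sup_\Sigma|W|\cdot\Lambda_k.\tag{12}$$

Assume $|W|\le1$. Put $G(z):=z^kW(z)$ and $\varrho:=N/k\le\theta$. For $s>0$, the map $\zeta\mapsto s/(1-\zeta)$ sends the disc $|\zeta|\le\varrho$ into $\Sigma$. With this substitution, Cauchy's formula becomes

$$\frac{G^{(N)}(s)}{N!}=\frac{s^{k-N}}{2\pi i}\oint_{|\zeta|=\varrho}\frac{W(s/(1-\zeta))}{\zeta^{N+1}(1-\zeta)^{k-N+1}}\,d\zeta.$$

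The modulus of the right side is at most $s^{k-N}\varrho^{-N}(1-\varrho)^{-(k-N+1)}$. Since $N$ is a mode of the binomial distribution with parameters $(k,\varrho)$, we have $\binom kN\varrho^N(1-\varrho)^{k-N}\ge1/(k+1)$. Therefore

$$|G^{(N)}(s)|\le\frac{k+1}{1-\theta}\,\frac{d^N}{ds^N}s^k.$$

By Cauchy's estimates, $G,\dots,G^{(m)}$ tend to zero as $s\downarrow0$. Taylor's formula then gives

$$\sum_{x>0}\ell_xG(x)=\frac1{m!}\int_0^\infty\ell\big((x-s)_+^m\big)\,G^{(N)}(s)\,ds.$$

The first factor of the integrand is non-negative. Comparison with the case $W=1$ yields (12).

*Step 2: part (a).* It suffices to treat $D(x)=x^j$, $0\le j\le k$. We use a standard device from the theory of bounded analytic functions, namely dividing by a Blaschke product and splitting a Cauchy integral. Let

$$E(z):=(z/\xi)^{j-k},\qquad B(z):=\prod_{x>0}\frac{x^p-z^p}{x^p+z^p},$$

where the product runs over the positive nodes. Then $|E|\le1$ for $|z|\ge\xi$, and $|B|\le1$ for $|\arg z|\le\pi/(2p)$. Define

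$$\Omega:=\{z:\ \xi+\tfrac18<|z|<\xi+\tfrac38,\ |\arg z|<\pi/(2p)\}.$$

On the closure of $\Omega$,

$$|B(z)|\ge\prod_{x>0}\frac{\big|x^p-|z|^p\big|}{x^p+|z|^p}\ge c.$$

To see the last inequality, note that at most $2R+3$ nodes lie in $(0,2R+2]$, and each is at least $1/8$ away from $|z|$. The remaining factors have a product bounded away from zero, because $p>1$ and the nodes are one unit apart.

Cauchy's formula on $\Omega$ gives $E/B=\phi_1+\phi_2$. Here $\phi_1$ is the Cauchy integral over the part of $\partial\Omega$ of modulus at least $\xi+\frac14$, and $\phi_2$ is the integral over the rest. Define $W$ on $\Sigma$ by

$$W:=B\phi_1\quad\text{for }|z|<\xi+\tfrac38,\qquad W:=E-B\phi_2\quad\text{for }|z|>\xi+\tfrac18.$$

The definitions agree on the overlap, so $W$ is analytic. Points of $\Sigma$ with $|z|\le\xi+\frac14$ are at distance at least $c$ from the path of $\phi_1$. The other points of $\Sigma$ are at distance at least $c$ from the path of $\phi_2$. Hence $|W|\le C$.

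Since $B$ vanishes at the positive nodes, $W$ equals $0$ at those up to $\xi$ and equals $E$ at the others. Now (12) gives (a).

*Step 3: part (b).* We may increase $N$ to $\lfloor\theta k\rfloor$, since higher truncated powers are mixtures of lower ones. Let $Z$ be the $(k-m)$th smallest of $k$ independent uniform variables on $[0,1]$. For the given node $x_*\in[1,R]$, put $I:=(1-\theta)[x_*-\frac12,x_*+\frac12]$ and

$$\Phi(x):=(k-m)\binom km\int_I(x-s)_+^m\,s^{k-m-1}\,ds.$$

The same integral over $(0,\infty)$ equals $x_+^k$, so $0\le\ell(\Phi)\le\Lambda_k$.

For $x>0$, we have $\Phi(x)=x^k\,\mathbb P[xZ\in I]$. By Hoeffding's inequality, $Z$ lies within $(1-\theta)/(2R+3)$ of $1-\theta$, except with probability at most $Ce^{-ck}$. On this event, $x_*$ is the only positive node with $xZ\in I$. Thus, at all positive nodes,

$$\big|\Phi(x)-x^k\,\mathbb I(x=x_*)\big|\le Ce^{-ck}x^k.\tag{13}$$

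Let $R':=(R+1)8^{1/(1-\theta)}$ and choose a cut point $\xi\in[R',R'+1]$. Beyond $R+1$, the function $\Phi$ is a polynomial of degree $m$, and this polynomial satisfies

$$\Phi^+(\xi)\le\binom km(2\xi)^m(R+1)^{k-m}\le2^{-k}\xi^k.$$

By (a), with $R'+1$ in place of $R$, the nodes beyond $\xi$ contribute at most $Ck2^{-k}\Lambda_k$ to $\ell(\Phi)$ in absolute value.

Every positive node is a cut point, and $\sum_{x>0}\ell_xx^k=\Lambda_k$. Taking differences in (a) with $D=x^k$ therefore gives $|\ell_x|x^k\le Ck\Lambda_k$ for $0<x\le\xi$. Together with (13), this yields

$$|\ell(\Phi)-\ell_{x_*}x_*^k|\le Ce^{-ck}\Lambda_k,$$

and (b) follows. □

**Proof of Theorem 1.** The claim for the linear system follows from (7), proved below, since $\gamma\to0$ as $\kappa\to\infty$.

*The quadratic system certifies degree four.* Let $w$ obey (3) and (4). If some weight is zero, (4) forces $w_1=\dots=w_{n-1}=0$. The block is then $w_0(y+h)_+^n+w_ny_+^n\in\mathcal V_K$.

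Otherwise, $(w_0,\dots,w_3)$ is the geometric sequence through $w_1$ and $w_2$, plus non-negative multiples of $(1,0,0,0)$ and $(0,0,0,1)$. By (10), these four weights determine the cubic Taylor polynomial of the block at $0$.

Geometric weights $v^i$, $v\ge0$, give a multiple of $(y+d)^n$ with $d=h/(1+v)$. The case $v=0$ covers $(1,0,0,0)$. For $n=3$, this function is already a cubic generator. For $n>3$, its cubic Taylor polynomial is a positive multiple of $\int_{-d}^0(y-s)^3(s+d)^{n-4}ds$. The vector $(0,0,0,1)$ gives a multiple of $y^3$.

The cubic part of the block is thus a mixture of $(y-s)_+^3$, $-h\le s\le0$. The remainder is a non-negative combination of $y_+^k$, $k\ge4$. Hence the block lies in $\mathcal V_4$.

*The full system does not certify degree five.* Since $N_{\rm full}\le K$, we may assume $n\ge4$. For $L\ge4$, let

$$(\tau_0,\dots,\tau_4):=(L^2,L,1,L,L^2).$$

The expressions in (5) that involve only these terms are

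$$(L-\varphi)^2,\quad L-2\varphi+L\varphi^2,\quad(1-L\varphi)^2,\quad L^2(1+\varphi^4)-4L(\varphi+\varphi^3)+6\varphi^2.$$

All are non-negative, the last because $\varphi+\varphi^3\le1+\varphi^4$.

Choose $\tau_5,\dots,\tau_n>0$ successively. In each new inequality, the new term is the leading coefficient and the constant term is positive. A sufficiently large choice therefore preserves (5). The weights $w_i:=\lambda^i\tau_i$ then obey the full system for every $\lambda>0$.

Let $f$ be their block with $h=1$, and put $M_k:=f^{(k)}(0)(4-k)!/4!$ for $0\le k\le4$. By (10), as $\lambda\to\infty$,

$$\lambda^{-k}M_k\to e_k:=\tau_k\binom nk\Big/\binom4k.$$

As $L\to\infty$,

$$\frac{\det(e_{i+j})_{i,j=0}^2}{e_0e_2e_4}\to1-\frac{3n}{4(n-1)}-\frac{n-2}{2(n-3)}<-\frac14.$$

Fix $L$, and then $\lambda$, so that $\det(M_{i+j})_{i,j=0}^2<0$.

Consider the nodes $-2$, $-1$ and the multiples of $2^{-J}$ in $[0,2]$. Suppose that $f\in\mathcal V_5$ for every $J\ge1$. By Lemma 1, $f(y)=\int(y-s)_+^4\,d\mu_J(s)$ at these nodes, for a non-negative measure $\mu_J$ on $[-1,2]$. Moreover, $\mu_J([-1,1])\le f(2)$.

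A weak limit point $\mu$ of the restrictions to $[-1,1]$ represents $f$ on all of $[0,1]$. As $y\downarrow0$,

$$f(y)=\int_{[-1,0]}(y-s)^4\,d\mu(s)+o(y^4).$$

Hence $M_k=\int_{[-1,0]}|s|^{4-k}d\mu(s)$. This makes $(M_{i+j})$ a Gram matrix, which contradicts its negative determinant. □

**Proof of Theorem 2.** On the nodes $-\kappa,0,1,2$, the block $f=y(y+\kappa)^{n-1}$ has $f(2)/f(1)=2^{1+\gamma(K-2)}$. If $f\in\mathcal V_N$, Lemma 1 requires this ratio to be at least $2^{N-1}$. This proves (7).

For (8), scale the gaps into $[1,\kappa]$ and suppose that

$$\eta:=\gamma(n-1)-(m-1)>0.$$

Let $f=y^a(y+h)^{n-a}=\sum_kf_ky^k$, $a\ge1$, be an elementary block, and let $\ell$ be non-negative on $\mathcal V_N$. All polynomials in this proof are set to zero for $y\le0$. Let $x_1<x_2$ be the first two positive nodes; if necessary, append nodes at unit distance with $\ell_x=0$. Put $\xi:=x_2+\frac12$, which is a cut point.

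*Growth of the block.* For $x>x_1$, let

$$g(x):=\frac{\log((x+h)/(x_1+h))}{\log(x/x_1)}.$$

This is the mean of the increasing function $e^v/(e^v+h)$ over $v\in[\log x_1,\log x]$. It increases with both endpoints and decreases with $h$. Since $x_1\ge1$, $x_2\ge2$ and $h\le\kappa$,

$$g(x_2)\ge\gamma,\qquad g(\xi)\ge\frac{\log((\kappa+5/2)/(\kappa+1))}{\log(5/2)}>\gamma.$$

The same representation shows that $\gamma<2/(2+\kappa)$. Using $f(x)/f(x_1)\ge(x/x_1)^{1+(n-1)g(x)}$ and $x_2/x_1\ge1+1/\kappa$, we obtain

$$f(x_1)(x_2/x_1)^m\le(1+1/\kappa)^{-\eta}f(x_2),\qquad f(x_1)(\xi/x_1)^m\le Ce^{-cn}f(\xi).\tag{14}$$

*The high-degree part.* Fix $\beta$ and $\theta$ with $\gamma<\beta<2/(2+\kappa)$ and $\gamma/\beta<\theta<1$. Let $H:=\sum_{k\ge\beta n}f_ky^k$.

The numbers $f_kx^k/f(x)$ form the distribution of $a$ plus a binomial variable with parameters $(n-a,x/(x+h))$. For $x\ge2$, this sum is stochastically larger than a binomial variable with parameters $(n,2/(2+\kappa))$. Therefore

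$$H(x)\ge(1-e^{-cn})f(x),\qquad x\ge2.\tag{15}$$

For large $n$, every exponent $k$ in $H$ satisfies $N\le\theta k$. Proposition 2 thus applies to each term of $H$, with $R=2\kappa+1$.

*The low-degree part.* Let $r:=\sum_{k\le m}f_ky^k$ and $D(y):=r(x_1)(y/x_1)^m-r(y)$. Since $\ell(y_+^k)\ge0$ for $k\ge m$,

$$\ell(f)\ge\ell(H)-\ell(D).$$

The coefficients of $r$ are non-negative, so

$$D(x_1)=0,\qquad0\le D(x_2)\le f(x_1)(x_2/x_1)^m,\qquad D^+(\xi)\le2f(x_1)(\xi/x_1)^m.$$

Multiply the upper bound in Proposition 2(b) by $f_k$, and the bound in Proposition 2(a) by $f_k\xi^k$. Summing over the terms of $H$ gives

$$\ell_{x_2}H(x_2)\le(1+Ce^{-cn})\ell(H),\qquad H(\xi)\Big|\sum_{x>\xi}\ell_xD(x)\Big|\le CnD^+(\xi)\ell(H).$$

Combining these bounds with (14) and (15), we find

$$\ell(f)\ge\big(1-(1+1/\kappa)^{-\eta}-Ce^{-cn}\big)\ell(H),$$

where the constants depend only on $\kappa$. Take $0<c_0<c$. For large $K$, the right side is non-negative whenever $\eta\ge e^{-c_0K}$. This proves (8).

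*Rational $\kappa$.* We use the following case of Baker's theorem ([Bak75], Theorem 3.1). For rational $b>1$, there is a constant $C$ such that $|q\log b-j\log2|$ is either zero or at least $q^{-C}$, for all integers $q\ge2$ and $0\le j\le q$.

Take $b=(\kappa+2)/(\kappa+1)\in(1,2)$. The expression cannot vanish, since a rational root of an integer is an integer. The fractional part of $\gamma(K-2)$ therefore exceeds $e^{-c_0K}$ for large $K$, and the bounds (7) and (8) coincide. □

**Proof of Theorem 3.** Fix $0<\theta<1$ and let $N:=\lfloor\theta n\rfloor$. Scale the gaps into $[1,\kappa]$. Let $\ell$ be non-negative on $\mathcal V_N$, and let $f$ be a block of the quadratic system. We show that $\ell(f)\ge0$ once $n$ exceeds a threshold that depends only on $\theta$ and $\kappa$.

As in the proof of Theorem 1, we may assume that all weights are positive. Then $\log w_i$ is convex in $i$. For each $j=0,\dots,n$, a supporting line gives a positive geometric sequence that lies below $w$ and equals it at $j$. Its block is

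$$A_j=\lambda_j(y+d_j)_+^n,\qquad\lambda_j>0,\quad0<d_j<h.$$

The average $A:=K^{-1}\sum_jA_j$ satisfies $A\le f\le KA$, weight by weight.

Remove from the block $f-A$ its term with $i=0$, which lies in $\mathcal V_N$. What remains is a polynomial $P=\sum_kP_ky^k$ on $y\ge0$, with non-negative coefficients and

$$P(0)=0,\qquad P\le KA,\qquad P(1)\le(1+\kappa)^nP_n.$$

The last inequality holds for each term of (6). Let $r$ be the part of $P$ of degree at most $m$. Then

$$\ell(f)\ge\ell(A)+P_n\ell(y_+^n)+\sum_{x>0}\ell_xr(x).\tag{16}$$

Put $\xi_0:=(2+2\kappa)^{1/(1-\theta)}$ and $R:=\xi_0+1+\kappa$. Choose a cut point $\xi\in[\xi_0,\xi_0+1]$.

For a node $0<x\le\xi$, apply Proposition 2(b) with $k=n$ and the origin moved to $-d_j$. This gives $\ell_xA_j(x)\ge-Ce^{-cn}\ell(A_j)$. Averaging over $j$ and using $0\le r\le KA$, we obtain

$$\sum_{0<x\le\xi}\ell_xr(x)\ge-CKe^{-cn}\ell(A).$$

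For the remaining nodes, note that $r(\xi)\le P(1)\xi^m\le2^{-n}P_n\xi^n$. Proposition 2(a) gives

$$\Big|\sum_{x>\xi}\ell_xr(x)\Big|\le Cn2^{-n}P_n\ell(y_+^n).$$

For large $n$, the first two terms of (16) absorb both errors. Hence $N_{\rm quad}(K,\kappa)\ge\lfloor\theta n\rfloor$, and $\theta<1$ was arbitrary. □

**Proof of Corollary 1.** Let $\delta$ be the smallest gap. For a gap of length $h$, let $j:=\lfloor\log_2(h/\delta)\rfloor$. If $j\ge1$, split the gap from the top down into pieces of lengths $h/2,h/4,\dots,h/2^j,h/2^j$. This adds $j\le\log_2\kappa$ points.

All pieces have length at least $\delta$, and the lowest piece of each gap is shorter than $2\delta$. Proposition 1 therefore applies with $\Gamma=2$. The endpoints are unchanged, so a non-constant member of $\mathcal V_N$ restricts to a non-constant member on the original outcomes. □

**Proof of Theorem 4.** Define $f(y):=\binom{y+K-2}{K-1}$ for integers $y\ge1$, and $f(y):=0$ for integers $y\le0$. Then

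$$S^K(j)=\sum_i(p_i-q_i)f(j+1-i).$$

By Lemma 2, the implication in the theorem holds if and only if $f\in\mathcal V_N$ on every set of consecutive integers.

*Lower bound.* Non-negativity of $S^K$ implies that of $S^{K+1}$, so it suffices to exclude $K=2^m$. Suppose that $f\in\mathcal V_N$ on the nodes $-1,\dots,4$. By Lemma 1, $f=\int_{s\ge0}(y-s)_+^m\,d\mu(s)$ with $\mu\ge0$.

We have $f(1)=1$ and $f(2)=2^m$. Since $(2-s)_+^m>2^m(1-s)_+^m$ for $0<s<2$, the measure has unit mass at $0$ and none in $(0,2)$. Consequently,

$$f(4)-4^m\ge2^m\big(f(3)-3^m\big).$$

This simplifies to $3^m\ge(4^m-1)/3+2^m$, which is false for $m\ge3$.

*Upper bound.* Let $K=2^m+1$ and $x:=y-2$. For integers $x\ge0$, $f$ equals

$$\phi(x):=K\prod_{i=2}^K(1+x/i)=\sum_k\phi_kx^k,\qquad\phi_k\ge0.$$

For each fixed real $x\ge0$, the ratio $\phi(x)/2^{m(x+1)}$ is bounded above and away from zero as $m\to\infty$. Let $r:=\sum_{k\le m}\phi_kx^k$ and $\xi:=3/2$. Then

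$$0\le\phi(1)-r(1)\le\xi^{-m}\phi(\xi)=O(3.78^m).$$

Since $\phi(1)=K(K+1)/2$, it follows that $r(1)\sim4^m/2$. Define

$$A(x):=(x+2)_+^m+\lambda(x+1)_+^m+\nu\Big(\frac{4x+1}5\Big)_+^m,\qquad\nu:=\frac{r(1)-3^m-2^m}{1-(2/5)^m},\qquad\lambda:=1-\frac\nu{5^m}.$$

Here $\nu\sim4^m/2$ and $\lambda\to1$, so $A\in\mathcal V_N$ for large $m$. By construction, $A(-1)=1$, $A(0)=K$ and $A(1)=r(1)$. Hence, at all integers $x$,

$$f=A+\sum_{k>m}\phi_kx_+^k+D\cdot\mathbb I(x>\xi),\tag{17}$$

where $D$ is the polynomial that equals $r-A$ for $x\ge0$.

Let $H:=\sum_{1.02m\le k\le2m}\phi_kx_+^k$. The terms of $\phi(\xi)$ below this range sum to at most $(\xi/v)^{1.02m}\phi(v)$ for any $0<v<\xi$. The terms above it sum to at most $(\xi/v)^{2m}\phi(v)$ for any $v>\xi$. Because $1.02<\xi\log2<2$, fixed values of $v$ close to $\xi$ make both bounds $O(e^{-cm})\phi(\xi)$.

Thus $H(\xi)\sim\phi(\xi)$ and $r(\xi)\le Ce^{-cm}H(\xi)$. Also $A(\xi)=O(5.6^m)$, and $5.6<2^{5/2}$. It follows that

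$$D^+(\xi)\le r(\xi)+A(\xi)\le Ce^{-cm}H(\xi).$$

Let $\ell$ be non-negative on $\mathcal V_N$. For large $m$, Proposition 2(a) applies with $\theta=0.99$ to every term of $H$. Summing these bounds with weights $\phi_k\xi^k$ and using (17) gives

$$\ell(f)\ge(1-Cme^{-cm})\ell(H)\ge0$$

for all large $m$. □

**Proof of Corollary 2.** If all level vectors of the system lie in $\mathcal V_N$, passing the test gives (9) with a vector in $\mathcal V_N$.

Otherwise, some level vector $f$ lies outside this closed, pointed cone. Choose $\ell$ positive on $\mathcal V_N\setminus\{0\}$ with $\ell(f)<0$. Use one scenario per outcome, and two base assets given by $x_1=x^*$ and $x_{2,r}=x_r^*+\ell_r/\pi_r$. Then $f$ satisfies (9), but no non-zero member of $\mathcal V_N$ does. □

## Appendix B: Calculations for evenly spaced outcomes

**Proof of Proposition 3.** An elementary block of degree $K+1$ with $1\le a<m$ is $y+1$ times one of degree $K$. By Lemma 1 and (11), $N_{\rm lin}(K,1)$ is therefore non-decreasing in $K$. In view of (7), Table I reduces to the cases $(N,K)=(3,4),(4,6),(5,8)$.

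For $f=y^a(y+1)^{n-a}$ with $1\le a<m$, Table II lists knots $s_i$ and masses $\mu_i$ such that, at every integer $y\ge0$,

$$f(y)=\sum_i\mu_i(y-s_i)_+^m+\sum_{k>m}\frac{f^{(k)}(J)}{k!}(y-J)_+^k.$$

To verify a row, check that $\sum_i\mu_i(y-s_i)^m$ is the Taylor polynomial of $f$ of degree $m$ at $J$. If $J=2$, also check the value at $y=1$. All coefficients are non-negative, so $f\in\mathcal V_N$.

**Table II: Representations of the elementary blocks**

| $N$ | $K$ | $a$ | $J$ | Knots $s_i$ | Masses $\mu_i$ |
|---|---|---|---|---|---|
| 3 | 4 | 1 | 1 | $0,1$ | $4,1$ |
| 4 | 6 | 1 | 2 | $0,\frac12,1,\frac32,2$ | $\frac{31}2,4,21,28,\frac{19}2$ |
| 4 | 6 | 2 | 1 | $0,\frac12,\frac23,1$ | $7,\frac{16}3,9,\frac{11}3$ |
| 5 | 8 | 1 | 2 | $0,\frac23,1,\frac43,\frac53,2$ | $\frac{27}{88}(206,210,771,36,1149,268)$ |
| 5 | 8 | 2 | 1 | $0,\frac14,\frac12,\frac34,1$ | $\frac19(250,32,408,608,232)$ |
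| 5 | 8 | 3 | 1 | $0,\frac14,\frac12,\frac34,1$ | $8,\frac{64}3,16,64,\frac{59}3$ |

For $K=14$, the right side of (7) is $9$. We show that the block $f=y(y+1)^{12}$ is not in $\mathcal V_9$ on the nodes $-1,\dots,4$. Put

$$\psi(v):=(1+3v)^8-40(1+2v)^8+12800(1+v)^8,$$

$$\ell(F):=F(4)-40F(3)+12800F(2)-\psi(1)F(1),\qquad\psi(1)=3079896.$$

Then $\ell(f)=-47067836$. By Lemma 1, it remains to check that $\ell((y-s)_+^8)\ge0$ for all $s\ge0$.

For $0\le s<1$, this value equals $(1-s)^8[\psi(1/(1-s))-\psi(1)]$. It is non-negative because $80(1+2v)^7\le12800(1+v)^7$ makes $\psi$ increasing on $v\ge0$.

For $1\le s\le2$, put $v:=2-s$. Convexity of the eighth power gives

$$40(v+1)^8\le40\Big[\tfrac45\big(\tfrac58(v+2)\big)^8+\tfrac15\big(\tfrac52v\big)^8\Big]\le(v+2)^8+12800v^8.$$

For $s\ge2$, we have $(4-s)_+^8\ge2^8(3-s)_+^8$. □
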